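# Testing Bounded Density Differences: The Worst-Case Price of an Unknown Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much harder it is to test whether two probability densities are equal when neither is known than when one is known. The alternatives form an arbitrary class of density differences, bounded by $\varepsilon\le 1/4$ with respect to a known probability measure. The densities themselves may be rough and unbounded. Suppose that $m$ observations suffice whenever one density is given. We prove that $O(m+(\varepsilon m)^{4/3})$ observations from each density suffice when neither is given. More generally, sample sizes $n\le n'$ suffice if $n\gtrsim m$ and $n\sqrt{n'}\gtrsim(\varepsilon m)^2$. The constants are absolute, and both conditions are necessary in the worst case over classes. For estimating a real functional of the difference, such as the $L^2$-distance, we obtain the bound $O(m+\varepsilon^2m^{3/2})$, with a constant loss in accuracy. The guarantees concern sample size only, not computation.

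**Keywords:** density difference, two-sample test, goodness-of-fit test, sample complexity, $L^2$-distance.

## 1 Introduction

Many questions about two densities $p$ and $p'$ involve only their difference $f=p-p'$. The *background* $p'$ is then a nuisance, and it may be far too complicated to estimate. One would like the cost of inference to be governed by $f$, almost as if the background were known.

Sugiyama et al. (2012) realized this idea for estimation of $f$ under the squared loss. For bounded densities, their direct estimator converges at a rate determined by the smoothness of $f$ alone. They also used it for $L^2$-distance estimation and two-sample testing. This raises a general question: if only the difference is restricted, how much can ignorance of the background cost?

For testing, the answer is known for particular classes. For bounded smooth densities, goodness-of-fit and two-sample testing have the same rates (Arias-Castro et al., 2018; Gerber and Polyanskiy, 2024). For distributions on $D$ points at $\ell_1$-distance $\varepsilon$, they do not. A known background requires $\Theta(\sqrt D/\varepsilon^2)$ observations (Paninski, 2008; Valiant and Valiant, 2017), whereas an unknown one requires $\Theta(\sqrt D/\varepsilon^2+D^{2/3}/\varepsilon^{4/3})$ (Batu et al., 2013; Chan et al., 2014). Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016) treated unequal sample sizes. These upper bounds use statistics designed for the class at hand. To our knowledge, no comparison was available for a general class.

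In this paper, we give such a comparison for every class of differences bounded by $\varepsilon\le1/4$ with respect to a known probability measure. If $m$ observations suffice for every known background, then
$$
O\big(m+(\varepsilon m)^{4/3}\big)
$$
observations from each density suffice for an unknown background. There is no logarithmic factor, and no dependence on the dimension, the domain, or a bound on the densities. Substituting $m=\sqrt D/\varepsilon^2$ gives the discrete formula above. Thus that formula describes the worst case over all these classes. We also determine the worst-case trade-off between two unequal sample sizes.

The method, which we call *background attenuation*, extends to composite hypotheses and to estimation of functionals of $f$. There we obtain $O(m+\varepsilon^2m^{3/2})$. We do not know whether this second bound is optimal in general.

Section 2 formulates the problem, describes the method, and states the bounds for testing. Section 3 treats $L^2$-distance estimation and other problems, and Section 4 concludes. Complete proofs are in the appendices.

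## 2 Density-Difference Testing

In this section, we construct a two-sample test from the existence of goodness-of-fit tests, and give its sample complexity.

### 2.1 Problem Formulation and Naive Approach

Let $\mu$ be a known probability measure on a standard Borel space $\mathcal X$. Densities and unlabelled integrals are with respect to $\mu$. We observe $n$ points from $p$ and $n'\ge n$ points from $p'$, all independent. The only restriction on the two densities is that $f=p-p'$ belongs to a given class $\mathcal F$.

**Assumption 1.** For some $0<\varepsilon\le1/4$, every $f\in\mathcal F$ satisfies $\int f=0$ and $|f|\le\varepsilon$.

For example, $\mu$ may be uniform on $[0,1]^d$ or on a finite set. For Lebesgue densities on $\mathbb R^d$, it suffices that the differences have a positive envelope of integral $\varepsilon$. We then take $\mu$ proportional to that envelope.

A *problem* assigns to each $f\in\mathcal F$ a label $\theta(f)$ in a countable set. In *equality testing*, $0\in\mathcal F$ and $\theta(f)=\mathbf 1\{f\ne0\}$. Decision rules may be randomized.

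**Definition 1.** A problem is *$m$-solvable with known background* if, for every density $b$, there is a rule with the following property. For each $f\in\mathcal F$ with $b+f\ge0$, it returns $\theta(f)$ with probability at least $2/3$ from $m$ independent points with density $b+f$.

The rule may depend on $b$ in any way. A naive approach is to estimate $p'$ and run the rule belonging to the estimate. However, no sample size permits uniformly accurate estimation of an unrestricted density, so this approach gives no bound in terms of $m$.

Some restriction on the size of the differences is necessary. Let $\mu$ be uniform on $2D$ points, and let the alternatives be all functions with values $\pm2$ and integral zero. Under an alternative, $p$ and $p'$ have disjoint supports, so $m=1$. With unknown background, a uniformly random alternative cannot be distinguished from $p=p'=1$ until some point is repeated. This takes $\Omega(\sqrt D)$ observations.

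For a class bounded by $M>1/4$, one can mix both samples with draws from $\mu$. Our results then apply with $m$ defined for the class $\mathcal F/(4M)$.

### 2.2 Background Attenuation

Write $\mathrm{Poi}(\lambda)$ for the Poisson process with intensity $\lambda\,d\mu$, and put $\delta=1/200$. By repetition and plurality voting, there is an absolute constant $C_1$ such that, with $\nu=C_1m$, the label can be found from $\mathrm{Poi}(\nu(b+f))$ with error at most $\delta$ for every known $b$. Define
$$
g=\frac f{2\varepsilon},\qquad s=40\varepsilon^2\nu,\qquad t=\frac{\delta n}2,\qquad a=\frac{s^2}{2\varepsilon^2t}=\frac{1600\,\varepsilon^2\nu^2}{\delta n}. \tag{1}
$$
Then $|g|\le1/2$. We assume $n\ge40\nu/\delta$, so that $a\le s$.

We describe the test for a finitely supported prior on $(f,p')$. A minimax argument will remove the prior.

**Predicting the background.** Let $B_1,\dots,B_J$ be independent $\mathrm{Poi}(ap')$ processes given $(f,p')$, and write $W_j=(B_1,\dots,B_j)$. For equality testing, $J$ is of order $1+a$. Choose $j$ uniformly from $\{0,\dots,J-1\}$, obtain $W_j$ from the second sample, and set
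$$
\rho_j=\mathbb E[p'\mid W_j],\qquad w_1=\frac1{1+\rho_j},\qquad w_2=1-w_1.
$$
The predictive density $\rho_j$ need not be close to $p'$. The weight $w_1$ plays a role similar to the flattening step of Diakonikolas and Kane (2016).

**Attenuating the background.** Consider independent processes
$$
Z_i\sim\mathrm{Poi}\big(s\,w_i(1+g)+a\,w_i^2p'\big),\qquad i=1,2. \tag{2}
$$
Together they contain at most $a$ background points on average. We do not generate these processes. Instead, we convert any rule based on them into a rule based on the actual samples, with at most four times the error probability. The conversion gives observations signed weights, so that most of the background cancels.

**Deciding.** Let $\phi(Z_1)$ be the Bayes rule computed as if $p'$ in (2) were $\rho_j$, using the posterior given $W_j$ as the prior on $f$. For a label $y$ and a point configuration $z$, define
$$
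r_j(y,z)=|\Theta|\;\mathbb E\Big[\mathbf 1\{\theta(f)=y\}\prod_{x\in z}(1+g(x))\,\Big|\,W_j\Big]. \tag{3}
$$
Here $\Theta$ is the label set, which is $\{0,1\}$ for equality testing. The test is
$$
T=\begin{cases}1&\text{if } r_j(1,Z_1+Z_2)>2^{a/\delta}/\delta,\\ \phi(Z_1)&\text{otherwise.}\end{cases} \tag{4}
$$

The idea is as follows. After about $a^2$ background points have been observed, the background part of $Z_1$ looks as if it were generated from $\rho_j$. It could still be correlated with the signal points, because the prior may couple $p'$ and $f$. If that correlation persists, however, the signal points must give very strong evidence against equality. The first line of (4) detects this evidence. The requirement $a^2\lesssim n'$ gives the trade-off below.

### 2.3 Theoretical Analysis

#### 2.3.1 Upper Bound for Every Class

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that equality testing is $m$-solvable with known background. If
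$$
n'\ge n\ge Cm\qquad\text{and}\qquad n\sqrt{n'}\ge C(\varepsilon m)^2, \tag{5}
$$
then there is a two-sample test with error probability at most $1/5$ for all densities $p,p'$ with $p-p'\in\mathcal F$. In particular, $n=n'=O(m+(\varepsilon m)^{4/3})$ suffices.

The proof is in Appendix A. The class $\mathcal F$ need not be convex, symmetric, or compact. It may be a union of classes, so the theorem also applies to adaptive testing.

#### 2.3.2 Matching Lower Bound

Under Assumption 1, any problem with two distinct labels has $\varepsilon^2m\gtrsim1$, as comparison of two densities with background $b=1$ shows. The next theorem therefore covers the whole range of parameters, up to a constant.

**Theorem 2.** There are absolute constants $c,C_0>0$ with the following property. For every $0<\varepsilon\le1/4$ and integer $m\ge C_0/\varepsilon^2$, there is an equality testing problem on a finite set that satisfies Assumption 1 and is $m$-solvable with known background, but for which every two-sample test with $n\le n'$ and error at most $1/3$ has
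$$
n\ge cm\qquad\text{and}\qquad n\sqrt{n'}\ge c(\varepsilon m)^2.
$$

This is essentially the known lower bound for discrete distributions (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Appendix B gives a short proof using their construction with heavy and light points, in order to verify Assumption 1.

## 3 $L^2$-Distance Estimation and Other Problems

In this section, we apply background attenuation beyond equality testing.

### 3.1 Basic Form

For general labels we use $T=\phi(Z_1)$, with a larger value of $J$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds and that a problem is $m$-solvable with known background. If
$$
n'\ge n\ge Cm\qquad\text{and}\qquad nn'\ge C\varepsilon^4m^3, \tag{6}
$$
then there is a two-sample rule that returns $\theta(p-p')$ with probability at least $4/5$ for all densities with $p-p'\in\mathcal F$. In particular, $n=n'=O(m+\varepsilon^2m^{3/2})$ suffices.

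Theorems 2 and 3 agree on when the background is free. To keep $n=O(m)$, a second sample of size
$$
n'\asymp m+\var\!\epsilon^4m^2
$$
is sufficient for every problem satisfying Assumption 1, and necessary for some. With equal sample sizes, the worst-case loss is a constant factor exactly when $\varepsilon=O(m^{-1/4})$.

### 3.2 Real Functionals

**Corollary 1.** Suppose that Assumption 1 holds. Let $\Psi:\mathcal F\to\mathbb R$ be any functional, for example $\Psi(f)=\int f^2$. Suppose that, for every known background, $\Psi(f)$ can be estimated within $r>0$ with probability at least $2/3$ from $m$ points. Under (6), it can be estimated within $15r$ with probability at least $2/3$ when the background is unknown.

*Proof.* Consider the ten grids $3ri+30r\mathbb Z$, $0\le i\le9$. Let $\mathcal F_i$ consist of those $f$ for which $\Psi(f)$ is farther than $r$ from grid $i$. Label $f\in\mathcal F_i$ by the grid cell containing $\Psi(f)$. This problem is $m$-solvable with known background.

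Choose $i$ uniformly, apply Theorem 3, and output the midpoint of the returned cell. Each $f$ belongs to at least nine of the classes $\mathcal F_i$. The failure probability is therefore at most $1/10+1/5<1/3$. ∎

## 4 Conclusions

For density differences bounded by $\varepsilon\le1/4$, we determined the worst-case price of an unknown background in equality testing. A sample size of $m$ becomes one of order $m+(\varepsilon m)^{4/3}$, and (5) gives the trade-off for unequal samples. For general problems, we determined how many background observations are needed in the worst case to match a known background up to a constant factor.

Two questions remain. For composite hypotheses with fixed $\varepsilon$, our results place the worst-case exponent between $4/3$ and $3/2$ but do not determine it. Also, our rules are obtained through a minimax argument, and we make no claim that they can be computed efficiently.

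## References

- Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60.
- Bhattacharya, B., and Valiant, G. (2015). Testing closeness with unequal sized samples. *NIPS*.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Diakonikolas, I., and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- Gerber, P. R., and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 70.
- Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. *COLT*.
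- Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.
- Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Schuhmacher, D., and Stucki, K. (2014). Gibbs point process approximation: Total variation bounds using Stein's method. *Annals of Probability*, 42.
- Sugiyama, M., Kanamori, T., Suzuki, T., du Plessis, M. C., Liu, S., and Takeuchi, I. (2012). Density-difference estimation. arXiv:1207.0099.
- Valiant, G., and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46.
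- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

## Appendix A: Technical Details of the Upper Bounds in Sections 2.3.1 and 3.1

Points in a configuration are counted with multiplicity. For a function $U$ of a configuration, let $\nabla_xU(z)=U(z+x)-U(z)$, and let $\nabla^k$ denote the iterated difference.

We use two standard results (Last and Penrose, 2017, Chapter 18). If $Z\sim\mathrm{Poi}(\lambda)$ and $\mathbb EU(Z)^2<\infty$, then
$$
\operatorname{Var}U(Z)=\sum_{k\ge1}\frac1{k!}\int\big(\mathbb E\nabla^k_{x_1,\dots,x_k}U(Z)\big)^2\prod_{l=1}^k\lambda(x_l)\,d\mu^k, \tag{7}
$$
$$
\operatorname{Var}U(Z)\le\mathbb E\int(\nabla_xU(Z))^2\lambda(x)\,d\mu(x). \tag{8}
$$
These are the Fock space identity and the Poincaré inequality.

### A.1 Conversion of Rules

The first lemma builds on unbiased estimation of polynomials in Poisson intensities, as used by Wu and Yang (2016). Kunisky (2021) gives related comparisons of models through orthogonal expansions.

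**Lemma 1.** On a standard Borel space with a finite measure, fix an integrable function $\lambda_0$ and finitely many measurable functions $h_i$. For every rule $T$ with finitely many labels, there is a rule $\widetilde T$ with the following property. If nonnegative integrable functions $\lambda,\alpha_i$ satisfy
$$
\lambda=\lambda_0+\sum_ih_i\alpha_i,\qquad\sum_ih_i^2\alpha_i\le\lambda, \tag{9}
$$
then, for $Z\sim\mathrm{Poi}(\lambda)$, independent $\Pi_i\sim\mathrm{Poi}(\alpha_i)$, and every label $y$,
$$
\Pr[\widetilde T((\Pi_i)_i)\ne y]\le4\Pr[T(Z)\ne y].
$$

*Proof.* First let $U$ take values in $[0,1]$. Put $\tau(x_1,\dots,x_k)=\nabla^k_{x_1,\dots,x_k}U(\varnothing)$. Then $|\tau|\le2^k$, and inclusion–exclusion gives $U(z)=\sum_{A\subseteq z}\tau(A)$.

For an integrable signed function $u$ and a finite tuple $\mathbf x$, define
$$
(I_u\tau)(\mathbf x)=\sum_{l\ge0}\frac1{l!}\int\tau(\mathbf x,y_1,\dots,y_l)\prod_{q=1}^lu(y_q)\,d\mu^l.
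$$
The series converges absolutely, and the binomial theorem gives $I_uI_v=I_{u+v}$. The Poisson factorial moment formula gives $\mathbb E\nabla^k_{\mathbf x}U(Z)=(I_\lambda\tau)(\mathbf x)$.

Regard $\Pi=(\Pi_i)_i$ as one process of marked points $(x,i)$, and set
$$
\widetilde U(\Pi)=\sum_{A\subseteq\Pi}(I_{\lambda_0}\tau)(A)\prod_{(x,i)\in A}h_i(x), \tag{10}
$$
where $I_{\lambda_0}\tau$ ignores the marks. We have
$$
|\widetilde U|\le e^{2\int|\lambda_0|}\prod_{(x,i)\in\Pi}(1+2|h_i(x)|).
$$
This is square integrable because $\sum_i\int(|h_i|+h_i^2)\alpha_i<\infty$. For every $k\ge0$, the factorial moment formula and (9) give
$$
\mathbb E\nabla^k_{(x_1,i_1),\dots,(x_k,i_k)}\widetilde U
=\prod_lh_{i_l}(x_l)\,\big(I_{\sum_ih_i\alpha_i}I_{\lambda_0}\tau\big)(\mathbf x)
=\prod_lh_{i_l}(x_l)\;\mathbb E\nabla^k_{\mathbf x}U.
$$
Taking $k=0$ gives $\mathbb E\widetilde U=\mathbb EU$. Substituting in (7) and using the inequality in (9) gives $\operatorname{Var}\widetilde U\le\operatorname{Var}U$.

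Now let $U(z)$ be the vector of probabilities with which $T(z)$ returns each label. Apply (10) to each coordinate. For the unit vector $e_y$,
$$
\mathbb E\|\widetilde U-e_y\|^2\le\mathbb E\|U-e_y\|^2\le2\Pr[T\ne y].
$$
Let $\widetilde T$ be the index of a largest coordinate of $\widetilde U$. If $\widetilde T\ne y$, then $\|\widetilde U-e_y\|^2\ge1/2$. Markov's inequality completes the proof. ∎

**Lemma 2.** Let $\rho$ be a known density and $w=1/(1+\rho)$. If the label set is finite, there is a rule that finds $\theta(f)$ with error at most $4\delta$, for every $f\in\mathcal F$, from $\mathrm{Poi}(\alpha)$ with
$$
\alpha=sw(1+g)+aw^2\rho.
$$

*Proof.* Take the known background $b=(1+\rho)/2$ and put $\lambda=\nu(b+f)$. Then $\lambda\ge\nu(1+\rho)/4$ for every $f\in\mathcal F$. By the choice of $\nu$, some rule has error at most $\delta$ on $\mathrm{Poi}(\lambda)$.

Let $h=2\varepsilon\nu/(sw)$. Then
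$$
h\alpha=\nu f+2\varepsilon\nu\big(1+(a/s)w\rho\big),
$$
so $\lambda_0=\lambda-h\alpha$ is integrable and does not depend on $f$. Since $a\le s$ and $w\rho\le1$, we have $\alpha\le\frac52sw$. Hence
$$
h^2\alpha\le\frac{10\varepsilon^2\nu^2}{sw}=\frac{\nu(1+\rho)}4\le\lambda,
$$
and Lemma 1 applies. ∎

### A.2 Prediction of the Background

The next lemma is a truncated form of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The truncation removes dependence on the size of the domain.

**Lemma 3.** Let $R$ be a random probability density with respect to a probability measure $Q$, taking finitely many values. Let $R_j$ be its conditional expectations along a filtration. For every $\Lambda>0$,
$$
\sum_{j=0}^{J-1}\mathbb E\int\frac{\Lambda}{\Lambda+R_j}\big(\sqrt{R_{j+1}}-\sqrt{R_j}\big)^2dQ\le1+\log(1+\Lambda).
$$

*Proof.* The convex function $u\log u-(u+\Lambda)\log(u+\Lambda)$ has Bregman divergence
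$$
\Gamma(u,v)=u\log\frac uv-(u+\Lambda)\log\frac{u+\Lambda}{v+\Lambda},\qquad\Gamma(0,0)=0.
$$
This equals $u+\Lambda$ times the Kullback–Leibler divergence between Bernoulli laws with means $u/(u+\Lambda)$ and $v/(v+\Lambda)$. Their Hellinger affinity is
$$
H=\frac{\sqrt{uv}+\Lambda}{\sqrt{(u+\Lambda)(v+\Lambda)}}.
$$
Since $\mathrm{KL}\ge2(1-H)\ge1-H^2$, we obtain
$$
\Gamma(u,v)\ge\frac\Lambda{\Lambda+v}(\sqrt u-\sqrt v)^2.
$$

At each point, $R_j$ is a bounded nonnegative martingale. Therefore
$$
\mathbb E\,\Gamma(R_{j+1},R_j)=\mathbb E\,\Gamma(R_{j+1},1)-\mathbb E\,\Gamma(R_j,1).
$$
Finally,
$$
0\le\Gamma(u,1)=u\log\frac{u(1+\Lambda)}{u+\Lambda}+\Lambda\log\frac{1+\Lambda}{u+\Lambda}\le u\log(1+\Lambda)+1.
$$
Summing over $j$ and integrating proves the claim. ∎

We also need to compare a mixed Poisson process with a Poisson process. Schuhmacher and Stucki (2014) give related bounds using the $L^1$-distance between conditional intensities. We need a Hellinger version.

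**Lemma 4.** Let $\beta$ be a random integrable intensity taking finitely many values, and let $Y\mid\beta\sim\mathrm{Poi}(\beta)$. With $\bar\beta=\mathbb E\beta$,
$$
\mathrm{TV}\big(Y,\mathrm{Poi}(\bar\beta)\big)^2\le\mathbb E\int\Big(\sqrt{\mathbb E[\beta\mid Y]}-\sqrt{\bar\beta}\Big)^2.
$$

*Proof.* The density of the law of $Y$ with respect to $\mathrm{Poi}(\bar\beta)$ is
$$
L(z)=\mathbb E\Big[e^{\int(\bar\beta-\beta)}\prod_{x\in z}\frac{\beta(x)}{\bar\beta(x)}\Big].
$$
By Bayes' formula, $L(z+x)=L(z)\,\mathbb E[\beta(x)\mid Y=z]/\bar\beta(x)$. Both sides are zero if $L(z)=0$.

Le Cam's inequality gives $\mathrm{TV}^2\le1-(\mathbb E\sqrt L)^2=\operatorname{Var}\sqrt L$, with moments taken under $\mathrm{Poi}(\bar\beta)$. Apply (8) to $\sqrt L$ and substitute the formula for $L(z+x)$. ∎

### A.3 Error in the Attenuated Experiment

The set $\Theta$ of labels that occur is finite. Indeed, take the rule for $b=1$ in Definition 1. By the Cauchy–Schwarz inequality, under $\mu^m$ it returns each such label with probability at least $(2/3)^2(1+\varepsilon^2)^{-m}$. Hence
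$$
\log|\Theta|\le1+\varepsilon^2m. \tag{11}
$$

Fix a finitely supported prior on admissible pairs $(f,p')$, and write $\theta=\theta(f)$. The weights and rules of Section 2.2 are measurable functions of the finite vector of posterior probabilities. Formula (10) preserves this measurability.

We realize (2) as follows. Given $(f,p')$, draw $G\sim\mathrm{Poi}(s(1+g))$ independently of $B_1,\dots,B_J$.

- Assign each point $x$ of $G$ to $G_i$ with probability $w_i(x)$.
- Assign each point $x$ of $B_{j+1}$ to $Y_i$ with probability $w_i(x)^2$, and discard it with the remaining probability.

Given $(f,p',j,W_j)$, the processes $Z_i=G_i+Y_i$ are independent and have the laws in (2). Moreover, $Z_1+Z_2$ consists of $G$ and at most $|B_{j+1}|$ additional points.

Let $Q$ be the product of the uniform law on $\Theta$ and $\mathrm{Poi}(s)$. Since $\int g=0$, the function $r_j$ in (3) is the $Q$-density of $V=(\theta,G)$ given $W_j$.

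**Lemma 5.** Let $\Lambda>0$ and $J=\lceil8\delta^{-2}(1+a+\log(1+\Lambda))\rceil$. Then
$$
\Pr\big[\phi(Z_1)\ne\theta,\ r_j(\theta,G)\le\Lambda\big]\le6\delta.
$$

*Proof.* All expectations include the uniform index $j$. We change the joint law twice.

First, for fixed $j$, the pair $(W_{j+1},V)$ has density $r_{j+1}$ with respect to $\mathrm{Law}(W_{j+1})\otimes Q$. Replace this density by $r_j$. This makes $V$ and $B_{j+1}$ conditionally independent given $W_j$, and preserves the conditional law of each.

By the Cauchy–Schwarz inequality and Lemma 3, the probability in the statement changes by at most
$$
\begin{aligned}
\mathbb E\int_{r_j\le\Lambda}|r_{j+1}-r_j|\,dQ
&\le2\Big(\mathbb E\int_{r_j\le\Lambda}(\sqrt{r_{j+1}}-\sqrt{r_j})^2dQ\Big)^{1/2}\\
&\le\Big(\frac{8(1+\log(1+\Lambda))}J\Big)^{1/2}\le\delta.
\end{aligned}
$$

Second, given $W_j$, replace $Y_1$ by an independent $\mathrm{Poi}(aw_1^2\rho_j)$ process. The conditional law of $Y_1$ was not affected by the first change. It is mixed Poisson with $\beta=aw_1^2p'$. In the original model,
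$$
\mathbb E[\beta\mid W_j,Y_1]=aw_1^2\,\mathbb E[\rho_{j+1}\mid W_j,Y_1],
$$
because $Y_1$ is obtained from $W_{j+1}$ using independent randomness.

Apply Lemma 4 and convexity of $u\mapsto(\sqrt u-\sqrt v)^2$. Then use $w_1^2\le w_1$ and Lemma 3 with truncation level $1$. The expected total variation cost of the second change is at most
$$
\Big(a\,\mathbb E\int w_1^2(\sqrt{\rho_{j+1}}-\sqrt{\rho_j})^2\Big)^{1/2}\le\sqrt{2a/J}\le\delta.
$$

After both changes, the conditional law of $(\theta,Z_1)$ given $W_j$ is exactly the one for which $\phi$ is the Bayes rule. Lemma 2, with $\rho=\rho_j$, bounds its error by $4\delta$. ∎

**Equality testing.** Put $k=a/\delta$ and $\Lambda=4^k/\delta$, and use the test (4). By Markov's inequality, $|B_{j+1}|\le k$ except with probability $\delta$. Since $1/2\le1+g\le2$, on this event
$$
2^{-k}r_j(1,G)\le r_j(1,Z_1+Z_2)\le2^kr_j(1,G).
$$

If $\theta=1$ and $r_j(1,G)>\Lambda$, the first line of (4) returns the correct label.

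If $\theta=0$, then $r_j(0,G)\le2\le\Lambda$. The first line of (4) can make an error only if $r_j(1,G)>1/\delta$. Given $\theta=0$, the process $G$ is $\mathrm{Poi}(s)$ and is independent of $W_j$. Thus $r_j(1,G)$ has mean at most $2$, and this error has probability at most $2\delta$.

Lemma 5 covers all remaining errors. Consequently,
$$
\Pr[T\ne\theta]\le9\delta,\qquad J=O(1+a). \tag{12}
$$

**General labels.** Put $\Lambda=|\Theta|2^{s/\delta}$ and $T=\phi(Z_1)$. The inequality $r_j(\theta,G)>\Lambda$ requires $|G|>s/\delta$, which has probability at most $\delta$. By Lemma 5, (11), and $a\le s$,
$$
\Pr[T\ne\theta]\le7\delta,\qquad J=O(1+\varepsilon^2m). \tag{13}
$$

### A.4 Proof of Theorems 1 and 3

**Returning to the actual samples.** Condition on $(j,W_j)$. For each $i=1,2$, take fresh independent processes $\mathrm{Poi}(tp)$ and $\mathrm{Poi}(tp')$. Put $\kappa=s/(2\varepsilon)$. We apply Lemma 1 on $\mathcal X\times\{1,2\}$, using on copy $i$
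$$
\lambda_0=sw_i,\qquad h_+=\frac{\kappa w_i}t,\qquad h_-=\frac{aw_i^2-\kappa w_i}t.
$$
Then
$$
\lambda_0+h_+tp+h_-tp'=sw_i(1+g)+aw_i^2p',
$$
which is the intensity in (2). Since $a\le s\le\kappa$ and $\kappa^2/t=a/2$,
$$
h_+^2tp+h_-^2tp'\le\frac a2w_i^2(p+p')=aw_i^2p'+\frac a2w_i^2f\le aw_i^2p'+sw_i(1+g).
$$
The last step uses $af/2\le s/8$ and $1+g\ge1/2$. Thus (9) holds for every admissible pair of densities. By (12) and (13), the converted rule has prior-averaged error at most $36\delta$.

**Counting observations.** The rule uses a random number of points from $p$, with mean $2t=\delta n$. The number from $p'$ has mean at most $\delta n+Ja$.

Equation (1) gives $a=O(\varepsilon^2m^2/n)$. Hence $a=O(n'/C^2)$ when $n'\ge n\ge Cm$. Under (5), equation (12) gives
$$
Ja=O(a+a^2)=O(n'/C^2).
$$
Under (6), equation (13) gives
$$
Ja=O(a+\varepsilon^4m^3/n)=O(n'/C).
$$
For a sufficiently large absolute constant $C$, we therefore have both $n\ge40\nu/\delta$ and $Ja\le\delta n'$.

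By Markov's inequality, the available observations run out with probability at most $3\delta$. In that case we return an arbitrary label. The total prior-averaged error is at most $39\delta<1/5$.

**Removing the prior.** Randomized rules form a convex, weak-* compact subset of $L^\infty(\mu^{n+n'})^\Theta$. The error at each pair of densities is an affine, weak-* continuous function of the rule.

We have found a rule with average error at most $1/5$ for every finitely supported prior. By the minimax theorem, every finite set of admissible pairs admits one rule with error at most $1/5$ at each pair. The corresponding closed sets of rules thus have the finite intersection property. Compactness gives one rule that works for all admissible pairs. ∎

## Appendix B: Derivation of the Lower Bound in Section 2.3.2

Let $\mu$ be uniform on $\{1,\dots,D\}\times\{+,-\}$, and take
$$
\mathcal F=\{0\}\cup\Big\{f:\int f=0,\ \ \varepsilon/200\le|f|\le\varepsilon\text{ everywhere}\Big\}.
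$$
Identity to any known distribution on $K$ points can be tested against $\ell_1$-distance at least $\eta$, with error at most $1/3$, from $O(\sqrt K/\eta^2)$ observations (Valiant and Valiant, 2017). Hence, for a suitable absolute $C_0$, the problem is $m$-solvable with known background when
$$
D=\lfloor(\varepsilon^2m/C_0)^2\rfloor\asymp\varepsilon^4m^2.
$$

Suppose that a two-sample test with sizes $n\le n'$ has error at most $1/3$. Put $N=200n$, $N'=200n'$, and $u_0=1/(4D)$. Let $U_1,\dots,U_D$ be independent copies of a variable $U\ge u_0$ with $\mathbb EU\le2u_0$. At $(i,\pm)$, give the two samples conditionally independent Poisson counts with means
$$
N(U_i\pm\sigma_i\varepsilon u_0)\qquad\text{and}\qquad N'U_i.
$$
Under the null, all $\sigma_i$ are zero. Under the alternative, they are independent uniform signs.

The total mass $S=2\sum_iU_i$ is at least $1/2$, and is at most $100$ with probability at least $0.99$. On this event, the normalized density difference under the alternative has absolute value $\varepsilon/(2S)$ and belongs to $\mathcal F$. By Chebyshev's inequality, each Poisson sample falls short of its required size with probability at most $0.011$.

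The test therefore distinguishes the two mixture laws with each error at most $0.37$. Their total variation distance is at least $1/4$, so their chi-squared divergence is at least $1/4$. Writing $\chi^2$ for the divergence contributed by one index $i$, independence gives
$$
D\log(1+\chi^2)\ge\log(5/4). \tag{14}
$$

Let $K,K'$ be the total counts of the two samples at one index. The law of $(U,K,K')$ is the same under both hypotheses, and the $K'$ points are split fairly between the two signs. Given $(U,\sigma,K)$, the first sample has independent signs with mean $\sigma\varepsilon u_0/U$. Parseval's identity on $\{\pm1\}^K$ gives
$$
\chi^2=\sum_{l=2,4,\dots}\varepsilon^{2l}\,\mathbb E\left[\binom Kl\Big(\mathbb E\big[(u_0/U)^l\mid K,K'\big]\Big)^2\right]. \tag{15}
$$
Put $x=2Nu_0\varepsilon^2=\varepsilon^2N/(2D)$.

**First condition.** Take $U=u_0$. Then (15) equals $\cosh x-1$. Since $\log\cosh x\le x^2/2$, inequality (14) gives
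$$
n\gtrsim\sqrt D/\varepsilon^2\asymp m.
$$

**Second condition.** If $N'\ge4D$, the first condition already implies $n\sqrt{n'}\gtrsim D/\varepsilon^2$. Otherwise, put $\gamma=N'u_0<1$. Let $U=1/N'=u_0/\gamma$ with probability $\gamma$, and $U=u_0$ otherwise.

Write $q=\Pr[U=u_0\mid K,K']$. On $K\ge2$, Bayes' formula gives
$$
q\le\gamma^{K+K'-1}e^{2(N+N')/N'}\le e^4\gamma.
$$
The inner conditional expectation in (15) is at most $q+\gamma^l$. For $l\ge2$,
$$
\mathbb E\Big[\binom Klq^2\Big]=\mathbb E\Big[\binom Klq\,\mathbf 1\{U=u_0\}\Big]\le e^4\gamma\frac{(2Nu_0)^l}{l!},
$$
and
$$
\gamma^{2l}\,\mathbb E\binom Kl\le\gamma^{2l}\frac{(2Nu_0/\gamma)^l}{l!}\le\gamma\frac{(2Nu_0)^l}{l!}.
$$
Since $N\le N'<4D$, we have $x\le1$. Therefore
$$
\chi^2\le2(e^4+1)\gamma(\cosh x-1)\le2(e^4+1)\gamma x^2.
$$
By (14), $D\gamma x^2\gtrsim1$. This is equivalent to
$$
n\sqrt{n'}\gtrsim D/\varepsilon^2\asymp(\varepsilon m)^2,
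$$
which proves Theorem 2. ∎
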